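# Minimax estimation of an average success probability when $|p_i-1/2|$ is bounded and the trials may be dependent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, under squared error loss, of the average of the conditional success probabilities of $n$ binary trials, each of these probabilities being known only to lie in $[a,1-a]$. For Binomial sampling, the Bayes estimator $\delta_{BU}$ associated with the uniform prior on $\{a,1-a\}$ is known to be minimax when $1-2a\le 1/\sqrt{2n}$. We show that this remains true for independent trials with unequal probabilities. When the probabilities may depend on earlier outcomes, the cutoff falls to $1/n+O(n^{-2})$. In this dependent model, and for fixed $a\in[0,1/2)$, the minimax risk is
$$\frac1{4n}-\frac{\log n+C}{4n^2}+o(n^{-2}),$$
where the constant $C$ is of order $(1-2a)^{-2}$ as $a\to1/2$. An explicit linear estimator with unequal weights attains the logarithmic term, but no function of the number of successes does. Among such functions the minimax risk is $1/(4n)-1/(2n^2)+o(n^{-2})$, and Laplace's rule of succession attains this expansion.

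*AMS subject classifications.* 62C20, 62F10, 62F30, 60G42

*Key words and phrases:* Minimax estimation, restricted parameter space, dependent Bernoulli trials, Santha–Vazirani source, van Trees inequality

## 1. Introduction

A bound on a success probability often comes from the mechanism that produces the data. In Warner's (1965) randomized response design, for example, the probability of a "yes" lies in a known interval $[a,1-a]$, whoever is interviewed and however that person was chosen. The design guarantees the bound. It does not guarantee that the probability stays the same from one trial to the next.

Minimax theory for this constraint has been developed for Binomial sampling. Marchand and MacGibbon (2000) computed minimax and linear minimax estimators, and Braess and Dette (2004) found the leading term of the minimax risk. Marchand, Perron and Gueye (hereafter MPG) proved that the Bayes estimator $\delta_{BU}$ for the uniform prior on $\{a,1-a\}$ is minimax when $1-2a\le1/\sqrt{2n}$, and under somewhat weaker conditions of the same order. Without the constraint, the minimax estimator is that of Hodges and Lehmann (1950). Its risk is $1/(4n)-1/(2n^{3/2})+O(n^{-2})$.

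We ask how much of this theory follows from the bound alone. Let $X_1,\dots,X_n$ be binary, with
$$p_i=P(X_i=1\mid X_1,\dots,X_{i-1})\in[a,1-a],$$
and let the quantity to be estimated be $\bar p=\frac1n\sum_i p_i$. Such sequences are the sources of Santha and Vazirani (1986). Write $X=\sum_iX_i$ and $\varepsilon=1-2a$. Under squared error loss we obtain the following.

1. Unequal probabilities alone do no harm: for independent trials, $\delta_{BU}$ is minimax when $\varepsilon\le1/\sqrt{2n}$ (Theorem 1).
2. Dependence changes the order of the cutoff. The estimator $\delta_{BU}$ is minimax when $\varepsilon\le1/(n+K)$, for an absolute constant $K$, and is not minimax when $n\ge7$ and $\varepsilon\ge1/(n-2)$ (Theorem 2).
3. Under dependence and for fixed $\varepsilon$, the best possible improvement on the maximum risk $1/(4n)$ of $X/n$ is $(\log n+C(\varepsilon)+o(1))/(4n^2)$ (Theorem 3). The estimator
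$$\frac1n\sum_{k=1}^n\frac{kX_k+1/2}{k+1}$$
achieves this up to $O(n^{-2})$.
4. In the same setting, the order of the observations is needed. The best improvement available from $X$ alone is $(2+o(1))/(4n^2)$, and $(X+1)/(n+2)$ achieves it (Theorem 4). The Hodges–Lehmann estimator is not minimax even to first order (Remark 2).

The quantity $\bar p$ is a standard target of interval estimation. See Mattner and Tasto (2015) for independent trials, and Howard et al. (2021) and Kato (2020) for dependent ones. The preprint arXiv:2612.49703 studies the minimax recovery of average conditional probabilities of groups of outcomes from adaptive logs. Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtain a second order minimax expansion for independent trials with probabilities in $\{0,1/2,1\}$. I know of no earlier exact minimax estimator or second order expansion for the dependent model considered here.

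Two of the methods have precedents. The use of an information inequality with a squared cosine prior follows Bickel (1981) and Gill and Levit (1995). Quadratic recursions with a logarithmic value occur in a different problem, sequential prediction regret (Takimoto and Warmuth, 2000; Abernethy et al., 2009).

Section 2 sets out the model and three lemmas. Section 3 contains the results and their proofs.

## 2. Definitions and Preliminaries

Put $Y_i=2X_i-1$ and $\theta_i=2p_i-1$, and let
$$S_k=\sum_{i\le k}Y_i,\qquad A_k=\sum_{i\le k}\theta_i,\qquad M_k=S_k-A_k .$$
Then $M_k$ is a martingale with $EM_k^2=\sum_{i\le k}E(1-\theta_i^2)\le k$. An estimator $\delta$ of $\bar p$ corresponds to the estimator $d=n(2\delta-1)$ of $A_n$. We work with the risk
$$R(\theta,d)=E_\theta(d-A_n)^2=4n^2E_\theta(\delta-\bar p)^2 .$$

**Definition 1.** *A source is a sequence $\theta=(\theta_1,\dots,\theta_n)$ of functions $\theta_i:\{-1,1\}^{i-1}\to[-\varepsilon,\varepsilon]$, with $E(Y_i\mid Y_1,\dots,Y_{i-1})=\theta_i(Y_1,\dots,Y_{i-1})$. The set of all sources is $\mathcal D$, and $\mathcal I\subset\mathcal D$ is the set of those for which each $\theta_i$ is a constant. We write*
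$$V_n(\varepsilon)=\inf_d\,\sup_{\theta\in\mathcal D}R(\theta,d),$$
*and $V_n^X(\varepsilon)$ for the same quantity with $d$ restricted to functions of $X$.*

The set $\mathcal D$ is a compact cube, on which risks are continuous. Estimators may be taken to have values in $[-n\varepsilon,n\varepsilon]$, so the infimum is attained. By backward induction, letting $\theta_i$ depend on unobserved variables as well does not change the maximum risk of any estimator.

**Definition 2.** *For $0<\varepsilon<1$, let*
$$\beta=\tanh^{-1}\varepsilon,\qquad T(s)=\tanh(\beta s),\qquad q(s)=\frac{1-T^2(s)}{1-\varepsilon^2T^2(s)} .$$
*The boundary prior gives mass $1/2$ to each of the sources $\theta_i\equiv\varepsilon$ and $\theta_i\equiv-\varepsilon$, and $E^*$ denotes expectation under it. Its Bayes estimator is $d_{BU}=n\varepsilon T(S_n)$, which corresponds to $\delta_{BU}$. Its Bayes risk is denoted by $r_n$.*

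The addition formula $T(s\pm1)=(T(s)\pm\varepsilon)/(1\pm\varepsilon T(s))$ gives
$$T(s+1)-T(s-1)=2\varepsilon q(s)\in(0,2\varepsilon]. \tag{1}$$

**Lemma 1.** *With $q=q(S_{n-1})$, we have:*

*(a) $r_n=n^2\varepsilon^2(1-\varepsilon^2)E^*q$;*

*(b) $E^*q\ge(1-\varepsilon^2)^{n-1}$;*

*(c) $E^*q^2\ge\frac12E^*q$.*

**Proof.** Under the boundary prior, $Y_j$ has conditional mean $\varepsilon T(S_{j-1})$. The addition formula then gives
$$E^*[1-T^2(S_j)]=(1-\varepsilon^2)E^*q(S_{j-1}).$$
Part (a) follows because $r_n=n^2\varepsilon^2E^*[1-T^2(S_n)]$. Part (b) follows by induction because $q\ge1-T^2$.

For (c), the mass function of $S_{n-1}$ is proportional to $B(s)\cosh\beta s$, where $B(s)=\binom{n-1}{(n-1+s)/2}$. Let $g(s)=\sinh\beta s/\cosh^2\beta s$. Using $q(s)=\cosh^2\beta/(\cosh^2\beta+\sinh^2\beta s)$, one finds
$$g(s+1)-g(s-1)=\frac{2\sinh\beta}{\cosh^2\beta}\,\cosh(\beta s)\,q(s)\{2q(s)-1\}.$$
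Summation by parts shows that $E^*[q(2q-1)]$ is a positive multiple of $\sum_tg(t)\{B(t-1)-B(t+1)\}$. Each term of this sum is nonnegative. □

Since $d_{BU}$ is Bayes and has risk $r_n$ at both support points, it is minimax on $\mathcal I$ or $\mathcal D$ as soon as its maximum risk there is $r_n$. The converse requires an argument, since $d_{BU}$ could conceivably be Bayes for another prior on $\mathcal D$.

**Lemma 2.** *For $0<\varepsilon<1$, $d_{BU}$ is minimax on $\mathcal D$ if and only if $\sup_{\mathcal D}R(\theta,d_{BU})=r_n$.*

**Proof.** Suppose that $d_{BU}$ is minimax. By compactness and the minimax theorem, it is Bayes for a least favourable prior $\Pi$. Every outcome has positive probability, so $E(Z\mid Y_1,\dots,Y_n)=T(S_n)$ for $Z=A_n/(n\varepsilon)\in[-1,1]$.

Let $E'$ denote expectation under $\Pi$ given $Y_1,\dots,Y_{n-1}$. Neither $Z$ nor $\theta_n$ involves $Y_n$. Hence Bayes' formula gives, for $y=\pm1$,
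$$\frac{E'[(1+Z)(1+y\theta_n)]}{E'[(1-Z)(1+y\theta_n)]}=e^{2\beta(S_{n-1}+y)} .$$
Dividing one of these equations by the other,
$$\frac{E'[(1+Z)(1+\theta_n)]}{E'[(1+Z)(1-\theta_n)]}\cdot\frac{E'[(1-Z)(1-\theta_n)]}{E'[(1-Z)(1+\theta_n)]}=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2 .$$
Each factor on the left is at most $(1+\varepsilon)/(1-\varepsilon)$. Equality forces $\theta_n=\varepsilon$ on $\{Z>-1\}$ and $\theta_n=-\varepsilon$ on $\{Z<1\}$, so that $|Z|=1$ almost surely. Thus $\Pi$ is carried by the two boundary sources, and $V_n(\varepsilon)=r_n$. □

The last lemma describes the effect of extending an estimator linearly by one observation.

**Lemma 3.** *Let $e$ be a function of $Y_1,\dots,Y_{k-1}$ and let $w>1/2$. For every source,*
$$E(e+\theta_k-wY_k)^2\le w^2+\frac{w^2}{2w-1}Ee^2 .$$

**Proof.** Given the past, the left side equals $e^2+2(1-w)e\theta_k-(2w-1)\theta_k^2+w^2$. Maximize over $\theta_k\in\mathbb R$. □

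## 3. Minimaxity Results

In Sections 3.1 and 3.2 we assume $0<\varepsilon<1$. We write $\theta_i=\varepsilon u_i$ and $\varphi=nT$, so that
$$R(\theta,d_{BU})=\varepsilon^2E\Big(\sum_iu_i-\varphi(S_n)\Big)^2 .$$

### 3.1. *Independent trials*

The following extends part (b) of Corollary 2 of MPG, by a different argument.

**Theorem 1.** *If $\varepsilon\le1/\sqrt{2n}$, then $\delta_{BU}$ is minimax on $\mathcal I$, with $\sup_{\mathcal I}R(\theta,d_{BU})=r_n$.*

**Proof.** Let $U=\sum u_i$ and $\mu=E\varphi(S_n)$. We must maximize
$$U(U-2\mu)+E\varphi^2(S_n).$$
By (1), $\mu$ is affine in each $u_i$, with slope between $0$ and $n\varepsilon^2\le1/2$. Also $E\varphi^2(S_n)$ is affine in each $u_i$. The risk is therefore convex in each $u_i$, and we may take $u\in\{-1,1\}^n$. It then depends only on $|U|$.

On these vertices, $U-2\mu$ is an odd and nondecreasing function of $U$. So $U(U-2\mu)$ is nondecreasing for $U\ge0$.

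Next, let $U\ge0$ and change one coordinate from $-1$ to $1$. Then $E\varphi^2(S_n)$ changes by $\varepsilon E\psi(S')$, where $S'$ is the sum of the other $n-1$ observations and $\psi(s)=\varphi^2(s+1)-\varphi^2(s-1)$. The function $\psi$ is odd, and nonnegative for $s\ge0$.

Write $S'=S^0+S^+$, where $S^0$ collects pairs of trials with opposite means and $S^+$ collects the remaining trials, all of mean $\varepsilon$. Each pair has a symmetric unimodal distribution on the even integers, and hence so does $S^0$. It follows that $t\mapsto E\psi(S^0+t)$ is odd, and nonnegative for $t\ge0$. Since $P(S^+=t)\ge P(S^+=-t)$ for $t\ge0$, we get $E\psi(S')\ge0$. The risk is thus largest at $U=n$. □

### 3.2. *Dependent trials: the estimator $\delta_{BU}$*

**Theorem 2.** *(a) There is an absolute constant $K$ such that $\delta_{BU}$ is minimax on $\mathcal D$ whenever $\varepsilon\le1/(n+K)$.*

*(b) $\delta_{BU}$ is not minimax on $\mathcal D$ if $\varepsilon\ge2/n$, or if $n\ge7$ and $\varepsilon\ge1/(n-2)$.*

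**Proof.** (a) Take $K\ge4$. The constants implicit in $O(\cdot)$ below are absolute and do not depend on $K$.

For $\sigma=\pm1$, let $Z_L^\sigma$ be a sum of $L$ independent signs with mean $\sigma\varepsilon$. For $|U|\le k$ and $|s|\le k$, put
$$F_k^\sigma(U,s)=E\{U+\sigma(n-k)-\varphi(s+Z_{n-k}^\sigma)\}^2,\qquad J_k=\max(F_k^+,F_k^-).$$
Then $\varepsilon^2J_n$ is the loss and $\varepsilon^2J_0(0,0)=r_n$. It suffices to show that $J_k(\sum_{i\le k}u_i,S_k)$ is a supermartingale for every source. That is, for all $u\in[-1,1]$ and all signs $\sigma_1,\sigma_{-1}$, we need
$$W:=\sum_{y=\pm1}\frac{1+\varepsilon uy}2\,F_{k+1}^{\sigma_y}(U+u,s+y)\le J_k(U,s). \tag{2}$$

Let $L=n-k-1$. If $\sigma_1=\sigma_{-1}=\sigma$, then $W$ is convex in $u$, as in Theorem 1, and equals $F_k^\sigma(U,s)$ at $u=\sigma$. This settles the case $L=0$, where $F_n^+=F_n^-$. For $L\ge1$ two cases remain:

(i) $\sigma_1=\sigma_{-1}=-u$;

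(ii) $\sigma_1\ne\sigma_{-1}$.

We first approximate $F_{k+1}^\sigma$. The $j$th derivative of $\varphi$ is $O(\varepsilon^{j-1})$ for $j\le4$. Let $\gamma=\varphi'(s)$ and $\gamma_2=\varphi''(s)/2$. Since $0<\gamma\le n\beta\le n\varepsilon/(1-\varepsilon^2)$,
$$\gamma(1+\varepsilon)\le\frac{1-K\varepsilon}{1-\varepsilon}\le1-(K-1)\varepsilon. \tag{3}$$
As $L\varepsilon\le1$, the variable $z=y+Z_L^\sigma$ satisfies
$$Ez=O(1),\quad Ez^2=L+1+O(L\varepsilon),\quad Ez^3=O(L),\quad Ez^4=O(L^2).$$
Define $\rho$ by $\varphi(s+z)=\varphi(s)+\gamma z+\gamma_2(L+1)+\rho$. Taylor's formula, with remainders of orders four, three and two respectively, gives
$$E\rho=O(L\varepsilon^2),\qquad E(z\rho)=O(L\varepsilon),\qquad E\rho^2=O(L\varepsilon).$$
Put
$$x=U-\varphi(s)-\gamma_2(L+1),\qquad h=L(1-\gamma\varepsilon),\qquad v=\gamma^2L(1-\varepsilon^2).$$
Since $x+u+\sigma L=O(1/\varepsilon)$, we obtain
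$$F_{k+1}^\sigma(U+u,s+y)=(x+u-\gamma y+\sigma h)^2+v+O(L\varepsilon).$$
Hence, if $Y$ is a sign with mean $\varepsilon u$,
$$W=E(x+u-\gamma Y)^2+2h\,E[\sigma_Y(x+u-\gamma Y)]+h^2+v+O(L\varepsilon). \tag{4}$$

Now compare with the choice $u=\sigma_1=\sigma_{-1}=\operatorname{sgn}x$ (with $\operatorname{sgn}0=1$), for which (2) is already known. The first expectation in (4) equals
$$x^2+2xu(1-\gamma\varepsilon)+u^2(1-2\gamma\varepsilon)+\gamma^2,$$
and this choice maximizes it. For this choice the second expectation is $|x|+1-\gamma\varepsilon$. In case (i) it is at most $|x|-1+\gamma\varepsilon$. In case (ii) it equals $\pm\{\gamma-\varepsilon u(x+u)\}$, which is at most $\gamma+\varepsilon|x|+\varepsilon$.

By (3), the second expectation thus falls by at least $(K-2)\varepsilon$ in both cases. Since $2h\ge L$,
$$W\le J_k(U,s)-(K-2)L\varepsilon+O(L\varepsilon).$$
This gives (2) once $K$ is large enough.

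(b) Consider the source with $\theta_1=0$ and $\theta_i=-\varepsilon Y_1$ for $i\ge2$. By symmetry we may condition on $Y_1=-1$, so the risk of $d_{BU}$ is
$$\varepsilon^2E\big[n\{1-T(Z_{n-1}^+-1)\}-1\big]^2 .$$
The law of $Z_{n-1}^+$ has density $1+T$ with respect to the symmetric law of $S_{n-1}$ under the boundary prior. Moreover, $1-T(s-1)=(1+\varepsilon)(1-T(s))/(1-\varepsilon T(s))$. Keeping even parts, with $q=q(S_{n-1})$, we find
$$E\{1-T(Z_{n-1}^+-1)\}=(1+\varepsilon)E^*q,$$
$$E\{1-T(Z_{n-1}^+-1)\}^2=(1+\varepsilon)E^*[q(1-\varepsilon+2\varepsilon q)].$$
With Lemma 1(a), this yields
$$\varepsilon^{-2}\{R(\theta,d_{BU})-r_n\}=1+2n(1+\varepsilon)\,\{n\varepsilon E^*q^2-E^*q\}.$$
By Lemma 2, it suffices to show that $n\varepsilon E^*q^2\ge E^*q$.

For $n\varepsilon\ge2$, this follows from Lemma 1(c). By Jensen's inequality and Lemma 1(b), it also holds when $n\varepsilon\{1-(n-1)\varepsilon^2\}\ge1$. The left side of this last condition is concave in $\varepsilon$. For $n\ge7$ the condition holds at $\varepsilon=1/(n-2)$ and at $\varepsilon=2/n$, and therefore between them. □

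**Remark 1.** Theorem 1 and Theorem 2(a) hold for every loss $w(|\bar p-1/2|)(\delta-\bar p)^2$ with $w$ positive and nondecreasing, including the information-normalized loss. The argument is that of Lemma 5 in MPG: the weight is constant, and maximal, under the boundary prior.

On the scale $\varepsilon=m/\sqrt n$ studied by MPG, dependence increases the minimax risk by a nonvanishing fraction. Recall that $r_n$ is the minimax risk on $\mathcal I$ when $m\le1/\sqrt2$.

**Proposition 1.** *If $\varepsilon=m/\sqrt n$ with $m>0$ fixed, then $\liminf_n\,(V_n(\varepsilon)-r_n)/n>0$.*

**Proof.** Otherwise, along a subsequence, there are estimators with $|d_n|\le m\sqrt n$ and maximum risk $r_n+o(n)$. Their Bayes risk is $r_n+E^*(d_n-d_{BU})^2$, so $E^*(d_n-d_{BU})^2=o(n)$.

The likelihood ratio of any source with respect to $\theta_i\equiv\varepsilon$ has second moment at most $\{1+4\varepsilon^2/(1-\varepsilon^2)\}^n=O(1)$. Hence the bounded variable $(d_n-d_{BU})/\sqrt n$ tends to $0$ in probability, uniformly on $\mathcal D$. It follows that $\sup_{\mathcal D}R(\theta,d_{BU})\le r_n+o(n)$.

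Now fix $t\in[0,1)$. Take $\theta_i=0$ for $i\le tn$, and $\theta_i=-\varepsilon\operatorname{sgn}S_{\lfloor tn\rfloor}$ afterwards. By the central limit theorem, $R(\theta,d_{BU})/(nm^2)$ tends to
$$\psi(t)=E\big[1-t-\tanh\{m^2(1-t)+m\sqrt{1-t}\,N-m\sqrt t\,|N'|\}\big]^2,$$
where $N$ and $N'$ are independent standard normal variables. We have $\psi(0)=\lim r_n/(nm^2)$. Also $\psi(t)=\psi(0)+c\sqrt t+O(t)$ with $c>0$, because $(1-\tanh)^2$ is strictly decreasing. A small $t>0$ gives a contradiction. □

### 3.3. *Dependent trials: the minimax risk*

From here on we allow $\varepsilon=1$. Consider the estimators
$$d^{(\ell)}=\sum_{k=\ell+1}^n\frac k{k+1}\,Y_k .$$

**Theorem 3.** *(a) There is an absolute constant $K'$ such that, whenever $0<\varepsilon\le1$ and $n\varepsilon^2\ge1$,*
$$\log(n\varepsilon^2)+\frac1{4\varepsilon^2}-3\ \le\ n-V_n(\varepsilon)\ \le\ \log(n\varepsilon^2)+\frac{K'}{\varepsilon^2}.$$
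*The left inequality is achieved by $d^{(\ell)}$ with $\ell=\lfloor1/(2\varepsilon^2)\rfloor$. The estimator $d^{(0)}$ has maximum risk at most $n-\log n+2$ for all $n$ and $\varepsilon$.*

*(b) For each fixed $\varepsilon\in(0,1]$ there is a finite constant $C(\varepsilon)$ such that*
$$V_n(\varepsilon)=n-\log n-C(\varepsilon)+o(1).$$
*Moreover, $C(\varepsilon)$ is of exact order $\varepsilon^{-2}$ as $\varepsilon\to0$.*

**Proof.** *Upper bound on the risk.* Apply Lemma 3 with $w=k/(k+1)$. If $Ee^2\le k-1$, it gives
$$E\Big(e+\theta_k-\frac k{k+1}Y_k\Big)^2\le Ee^2+1-\frac k{(k+1)^2}. \tag{5}$$
For $k=1$ we have $e=0$ and the left side is $1/4$, so (5) still holds.

Let $\ell=0$ or $\ell=\lfloor1/(2\varepsilon^2)\rfloor$. Then $EA_\ell^2\le\ell^2\varepsilon^2\le\ell$, and induction on (5) gives
$$n-R(\theta,d^{(\ell)})\ge\ell-\ell^2\varepsilon^2+\sum_{k=\ell+1}^n\frac k{(k+1)^2}\ge\ell-\ell^2\varepsilon^2+\log\frac{n+2}{\ell+2}-1 .$$
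The claim about $d^{(0)}$ follows. For the other value of $\ell$, use $\ell-\ell^2\varepsilon^2\ge1/(4\varepsilon^2)-1$ and $\ell+2\le5/(2\varepsilon^2)$.

*Lower bound on the risk.* We use a source that steers its own mean towards zero, in the manner of Robbins and Monro (1951), from an unknown starting point. Let
$$\tau=\varepsilon^{-2},\qquad t_k=\tau+k,\qquad h_k=\frac1{\varepsilon t_k}.$$
Then $h_k\le1$, $h_k^2=\tau/t_k^2$ and $\sum_kh_k^2\le1$. Let $\xi$ have density $\cos^2(\pi\xi/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Define
$$x_1=\xi,\qquad x_{k+1}=x_k-h_kY_k,\qquad\theta_k=\varepsilon\tanh x_k .$$
Put $D_k=\operatorname{sech}^2x_k$ and $H_k=\sinh^2x_k$.

Let $f(\xi,y)$ be the joint density of $\xi$ and the data, and let $\Lambda=\varepsilon^{-1}\partial_\xi\log f$. For fixed data, $\partial_\xi\theta_k=\varepsilon D_k$. So $\Lambda$ is $\varepsilon^{-1}$ times the prior score, plus the martingale differences $D_kY_k/(1+\theta_kY_k)$. Integration by parts in $\xi$ and orthogonality give, for any estimator $d$,
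$$E[(d-A_n)\Lambda]=\sum_kED_k,\qquad E\Lambda^2=\pi^2\tau+\sum_kE\frac{D_k^2}{1-\theta_k^2}.$$
Since $D_k\le1-\theta_k^2$,
$$2D_k-\frac{D_k^2}{1-\theta_k^2}=1-(1-D_k)^2-\frac{D_k^2\theta_k^2}{1-\theta_k^2}\ge1-H_k^2-\varepsilon^2H_k .$$
The inequality $E(d-A_n-\Lambda)^2\ge0$ therefore yields
$$n-V_n(\varepsilon)\le\pi^2\tau+\sum_{k\le n}\varepsilon^2EH_k+\sum_{k\le n}EH_k^2. \tag{6}$$

The moments of $H_k$ satisfy closed recursions. With $H=\sinh^2x$, we have
$$\cosh2x=1+2H,\qquad\tanh x\sinh2x=2H,$$
$$\cosh4x=1+8H+8H^2,\qquad\tanh x\sinh4x=4H+8H^2 .$$
Expanding $\cosh2x_{k+1}$ and $\cosh4x_{k+1}$, and writing $h=h_k$, we get
$$EH_{k+1}=(\cosh2h-\varepsilon\sinh2h)EH_k+\sinh^2h,$$
$$EH_{k+1}^2\le(\cosh4h-\varepsilon\sinh4h)EH_k^2+(\cosh4h-\cosh2h)EH_k+\sinh^4h .$$
In the second line we dropped the term $-\varepsilon(\frac12\sinh4h-\sinh2h)EH_k\le0$. For $j=2,4$ and an absolute constant $c\ge1$,
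$$\cosh jh-\varepsilon\sinh jh\le1-\frac j{t_k}+ch^2\le\Big(\frac{t_k}{t_{k+1}}\Big)^je^{ch^2}.$$

Let $y_k=\varepsilon^2t_k^2EH_k$. Then $y_1=O(\tau)$ and
$$y_{k+1}\le e^{ch_k^2}(y_k+1+3/t_k).$$
As $\sum h_k^2\le1$, this first gives $y_k=O(t_k)$. Substituting back gives $y_{k+1}\le y_k+1+O(\tau/t_k)$, so that
$$y_k\le t_k+O\big(\tau\{1+\log(t_k/\tau)\}\big).$$
Consequently
$$\sum_{k\le n}\varepsilon^2EH_k=\sum_{k\le n}\frac{y_k}{t_k^2}\le\log(1+n/\tau)+O(1).$$

Similarly, $z_k=t_k^4EH_k^2$ satisfies $z_1=O(\tau^4)$ and $z_{k+1}\le e^{ch_k^2}z_k+O(\tau^2t_k)$. Hence $z_k=O(\tau^2t_k^2)$ and $\sum_kEH_k^2=O(\tau)$. All these constants are absolute, and (6) completes the proof of (a).

*Existence of the limit.* Apply (5) to the error of a minimax estimator for $k-1$ trials, noting that $V_{k-1}(\varepsilon)\le k-1$. This shows that
$$V_n(\varepsilon)-n+\sum_{k\le n}\frac k{(k+1)^2}$$
is nonincreasing in $n$. By (a) it is bounded below, so it converges. Since $\sum_{k\le n}k/(k+1)^2-\log n$ also converges, $C(\varepsilon)$ exists. Its order follows from (a). □

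### 3.4. *Dependent trials: estimators based on the number of successes*

The estimators $d^{(\ell)}$ give late observations more weight than early ones. The next result shows that the logarithmic gain is lost if the order of the observations is ignored.

**Theorem 4.** *For each fixed $\varepsilon\in(0,1]$, we have $V_n^X(\varepsilon)=n-2+o(1)$. Laplace's estimator $\delta=(X+1)/(n+2)$ has maximum risk at most $n-2+O(1/n)$ on $\mathcal D$.*

**Proof.** Laplace's estimator corresponds to $d=wS_n$ with $w=n/(n+2)$. For $n\ge3$, Lemma 3 bounds its risk by
$$w^2\sum_{j=0}^{n-1}\Big(\frac{n^2}{n^2-4}\Big)^j=w^2\{n+2+O(1/n)\}=n-2+O(1/n).$$

For the lower bound, let $\omega(z)=E(M_n\mid S_n=z)$. Since $A_n=S_n-M_n$, every function of $S_n$ has risk at least
$$EM_n^2-E\omega^2(S_n).$$
We construct a source for which the second term tends to zero.

Fix $b\ge2$, and split the trials into $b$ consecutive blocks of sizes $N_j=n/b+O(1)$. Constants below may depend on $b$. Let $n_j=N_1+\dots+N_j$, with $n_0=0$, and put
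$$Q=\sum_jN_jn_{j-1}\sim\frac{(b-1)n^2}{2b},\qquad\gamma=\frac nQ .$$
Throughout block $j$, let $\theta_i$ be $-\gamma M_{n_{j-1}}$, truncated to $[-\varepsilon,\varepsilon]$. Then
$$EM_n^2\ge n-\gamma^2\sum_jN_jn_{j-1}=n-\frac{2b}{b-1}+o(1). \tag{7}$$

Let $s=(s_1,\dots,s_b)$ be the vector of block sums. Define linear forms in $s$ by
$$\mu_0=0,\qquad\nu_j=s_j+\gamma N_j\mu_{j-1},\qquad\mu_j=\mu_{j-1}+\nu_j .$$
The map $s\mapsto\nu$ is unit triangular with bounded entries. Let $G=\{\max_j|\nu_j|\le\sqrt n\log n\}$. For large $n$, no truncation occurs on $G$, and $M_n=\mu_b$ there. Hoeffding's inequality, applied at the first block where the bound fails, gives $P(G^c)=O(n^{-20})$.

Let $f$ be the density that $s$ would have if the $\nu_j$ were independent $N(0,N_j)$ variables. On $G$, the means $\theta_i$ are $O(n^{-1/2}\log n)$ and the $s_j$ are $O(n^{1/2}\log n)$. Stirling's formula, applied block by block, therefore gives
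$$P(s)=2^bf(s)\{1+O(n^{-1}\log^4n)\}$$
at the points of $G$ with $s_j\equiv N_j\pmod2$.

Under $f$, we have $\sum_js_j=\mu_b-\gamma\sum_jN_j\mu_{j-1}$. Its covariance with $\mu_b$ is $n-\gamma Q=0$. So $\mu_bf$ integrates to zero over each hyperplane $\{\sum s_j=z\}$.

On such a hyperplane, $f$ is a Gaussian function whose covariance has all eigenvalues of order $n$. By Poisson summation, the sum of $\mu_bf$ over its lattice points is $O(e^{-cn})$ for some $c>0$, uniformly in $|z|\le n$. The lattice points outside $G$ contribute $O(n^{-10})$ to this sum. Hence, uniformly in $z$,
$$|E[M_n;S_n=z]|\le O(n^{-1/2}\log^5n)\,P(S_n=z)+O(n^{-10}).$$
Since $|\omega|\le2n$, it follows that
$$E\omega^2(S_n)=O(n^{-1}\log^{10}n)+O(n^{-8})\to0 .$$
Together with (7), this gives $\liminf_n\,(V_n^X(\varepsilon)-n)\ge-2b/(b-1)$. Let $b\to\infty$. □

**Remark 2.** The Hodges–Lehmann estimator is $d=wS_n$ with $w=\sqrt n/(1+\sqrt n)$. On $\mathcal I$, its risk is
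$$w^2\sum_i(1-\theta_i^2)+(1-w)^2A_n^2\le nw^2=n-2\sqrt n+O(1).$$
On $\mathcal D$ it behaves quite differently. Fix $\varepsilon$, and take $\theta_i=0$ for $i\le n/2$ and $\theta_i=-\varepsilon\operatorname{sgn}S_{\lfloor n/2\rfloor}$ afterwards. Write $d-A_n=wM_n-(1-w)A_n$, and use $E|S_{\lfloor n/2\rfloor}|\sim\sqrt{n/\pi}$. This gives
$$\frac{R(\theta,d)}n\to1+\frac\varepsilon{\sqrt\pi}-\frac{\varepsilon^2}4>1 .$$
So for every fixed $a$ and all large $n$, its maximum risk exceeds that of $X/n$ by a factor bounded away from one.

**Remark 3.** Theorem 2 determines the sample size at which $\delta_{BU}$ ceases to be minimax only up to a bounded additive constant. Theorem 3 gives the order of $C(\varepsilon)$ but not its value.

## References

Abernethy, J., Agarwal, A., Bartlett, P. L. and Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. arXiv:0903.5328.

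Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, **9**, 1301-1309.

Braess, D. and Dette, H. (2004). The asymptotic minimax risk for the estimation of constrained binomial and multinomial probabilities. *Sankhyā*, **66**, 707-732.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59-79.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics*, **21**, 182-197.

Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, **49**, 1055-1080.

Kato, G. (2020). Concentration inequality using unconfirmed knowledge. arXiv:2002.04357.

Marchand, É. and MacGibbon, B. (2000). Minimax estimation of a constrained binomial proportion. *Statistics & Decisions*, **18**, 129-167.

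Marchand, É., Perron, F. and Gueye, R. Minimax estimation of a Binomial proportion $p$ when $|p-1/2|$ is bounded. Manuscript.

Mattner, L. and Tasto, C. (2015). Confidence intervals for average success probabilities. *Probability and Mathematical Statistics*, **35**, 301-312.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics*, **22**, 400-407.

Santha, M. and Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, **33**, 75-87.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Takimoto, E. and Warmuth, M. K. (2000). The minimax strategy for Gaussian density estimation. *Proceedings of the 13th Annual Conference on Computational Learning Theory*, 100-106.

*Two histograms can match a full adaptive log.* Preprint, arXiv:2612.49703.

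Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, **60**, 63-69.
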